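# Current Sharing under Voltage Containment in DC Microgrids: Fundamental Limits and the Value of Slow Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** DC microgrids are expected to share load in proportion to generator ratings and to keep every converter voltage in a prescribed band. In large grids these objectives conflict. This paper asks how much sharing accuracy must be lost, and how much of the loss is due to slow communication. We consider RLC networks with one generator per bus and ZI loads. The controller nests saturated, leaky local integrators inside an outer loop that broadcasts one scalar at long intervals. Under bounds on the circuit elements and bus degrees, it converges globally with a time-scale separation independent of the network size. On every such network, its steady-state error is bounded, with network-independent constants, in terms of the errors that an omniscient centralized controller attains in the given and narrower bands. We then consider large networks of spectral dimension $d<4$ with weakly correlated Gaussian loads, mean demand proportional to the ratings, and small load conductances. For a wide normalized band $D$, the smallest root-mean-square sharing error of any controller has order $D^{-d/(4-d)}$. The nested controller attains this order in the same band, even with an outdated set-point. The best droop control without communication has order $D^{-d/4}$. On long feeders, ideal integral action with anti-windup does worse than both.

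## I. Introduction

DC microgrids connect growing numbers of distributed generators (DGs) through power converters. Their controllers have two main tasks: to divide the load according to the DG ratings and to keep the voltages acceptable. Droop control performs both approximately and without communication. Distributed secondary control adds communication in order to make the sharing exact. Many secondary schemes regulate only an average voltage, so individual converters may leave their safe range.

The nested framework of [2] enforces the range at all times. A local integrator drives a saturated voltage command, and a distributed outer loop supplies a common current set-point. Skaga, Sadabadi and Bergna-Diaz [1] study its large-signal stability when the outer loop is slow. Other orderings of the time scales are treated in [3], [4]. The aim of this work is a controller that provides containment, sharing and stability in a grid of any size.

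### A. Research Gap

The certificate in [1] requires a monotonicity condition on the reduced system and a time-scale separation that may depend on the network. The condition is enforced by tuning, including a leakage that degrades sharing. One cannot judge that degradation without knowing what accuracy is possible under containment. The conflict between the two objectives is well known, and compromise designs exist [5], [6]. To our knowledge, however, the best achievable error in a large grid has not been determined. Nor is it known whether approaching it requires fast communication.

Several results come close to these questions.

- Agner et al. [7] show that decentralized anti-windup PI control minimizes a weighted $1$-norm of the errors in networks with M-matrix coupling. That norm does not penalize concentrating the error on a few units.
- Kanoria et al. [8] find scaling laws, up to logarithmic factors, for balancing random generation on lattices with line and storage limits. They use nonlocal linear-quadratic controllers.
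- Dimension-dependent performance of linear feedback without hard limits is studied in [9] and, for DC grids, in [10].
- The need for communication in AC voltage regulation is shown in [11].

The difficulty here is that the band is hard and the fast feedback is local. A local law that reaches a voltage limit can leave the imbalance of an entire region on a few DGs.

### B. Contributions

We use the inner loop of [1] with constant leakage and a different saturation function. We replace the outer loop by a sampled average. The results are as follows.

1. **Scalable stability** (Theorem 1). With bounded element values and degrees, the closed loop converges globally. The required waiting time and the contraction per communication round are independent of size and topology. No monotonicity hypothesis on the reduced system is needed.
2. **Comparison with centralized control on every network** (Theorems 2 and 3). Given the set-point, a local law meets any sharing tolerance, up to a factor $1+\varepsilon$, that a centralized controller meets in half the band. The factor two is sharp. A logarithmic saturation makes this comparison at all error levels at once.
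3. **Sharp scaling laws** (Theorem 4). For the large networks and Gaussian loads of Assumptions 2 and 3, the steady-state error has the orders in Table I. Here $D$ is the half-width of the band divided by the voltage drop that a typical load fluctuation causes along one line.

**Table I.** Root-mean-square sharing error for large $D$, relative to the load fluctuation.

| Controller | Feeder, $d=1$ | Mesh, $d=2$ |
|---|---|---|
| Best centralized controller, loads known | $D^{-1/3}$ | $D^{-1}$ |
| Nested controller, one slow scalar | $D^{-1/3}$ | $D^{-1}$ |
| Best droop laws, uncertain mean demand | $D^{-1/4}$ | $D^{-1/2}$ |
| Ideal anti-windup integrator (lower bound) | $D^{-1/6}(\ln D)^{-1/4}$ | $D^{-1/2}(\ln D)^{-1/4}$ |

In this setting one slowly updated number improves the exponent, and all further communication gains at most a constant factor.

The proofs use the boundary-layer Lyapunov function of [1], level-set truncation as in [12], and a summation over levels modeled on Marcinkiewicz interpolation. Comparison with a narrower band is a form of resource augmentation [13]. The exponent in the centralized lower bound comes from an Imry–Ma balance, familiar from random-field surfaces [14].

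Section II gives the model and Section III proves stability. Section IV contains the comparison theorems and Section V the scaling laws. Section VI treats lattices, planar networks and ring feeders analytically, and Section VII concludes.

## II. System Modeling and Control Framework

We write $\mathbf 1$ for the vector of ones, $\mathbb I$ for the identity, $\preceq$ for the semidefinite order, and $s_+=\max\{s,0\}$. The rated currents are $w_i>0$, with $W=\mathrm{diag}(w_i)$ and $\hat w_i=w_i/\sum_jw_j$. For possibly random vectors, let

$$\langle y,y'\rangle=\sum_i\hat w_iy_iy_i',\qquad y_{\rm av}=\langle\mathbf 1,y\rangle,\qquad \|y\|_p=\Big(\mathbb E\sum_i\hat w_i|y_i|^p\Big)^{1/p}.$$

Inside a norm, a scalar is read as a constant vector. The positive constants $c$ and $C$ may change from line to line.

### A. Dynamical Model of DC Microgrids

We use the model of [1] on a connected network of $n$ buses, each with one DG. Voltages are measured from the center $V^*$ of the band. With $\beta$ the line incidence matrix,

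$$\begin{aligned}
L^{\mathcal G}\dot I&=u-V-R^{\mathcal G}I,\\
L^{\mathcal E}\dot I^{\mathcal E}&=-\beta V-R^{\mathcal E}I^{\mathcal E},\\
C^{\mathcal N}\dot V&=\beta^\top I^{\mathcal E}+I-GV-J.
\end{aligned}\tag{1}$$

Here $u$ and $I$ are the converter voltages and currents, $I^{\mathcal E}$ the line currents, and $V$ the bus voltages. The inductance, resistance and capacitance matrices are positive diagonal. The load conductance $G$ is nonnegative diagonal. The constant vector $J$ is the net load current at voltage $V^*$ and may have entries of either sign.

### B. Nested Control Framework

Let $x=W^{-1}I$ be the per-unit currents. We call $u$ *contained* if $|u_i|\le\Delta$ for all $i$. The objectives are containment at all times and a small steady-state *sharing error*

$$\mathcal S=\|x-x_{\rm av}\mathbf 1\|_2 .$$

Note that $\mathcal S\le\|x-m\mathbf 1\|_2$ for every random scalar $m$.

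The inner loop is

$$u_i=\Delta\,\omega(v_i),\qquad \tau\dot v_i=-v_i+(\lambda_i-x_i)/\theta,\tag{2}$$

where $\tau>0$, and $\theta>0$ is the normalized leakage. The function $\omega:\mathbb R\to[-1,1]$ is odd, nondecreasing and Lipschitz with constant $\ell$. Containment therefore holds by construction. Where [1] uses $\tanh$, our main choice is

$$\omega_{\log}(v)=\mathrm{sign}(v)\,\frac{\ln(1+|v|)}{1+\ln(1+|v|)}.\tag{3}$$

The outer loop samples at times $t_0<t_1<\cdots$ and broadcasts

$$\lambda^k=x_{\rm av}(t_k).\tag{4}$$

Each DG adopts $\lambda^k$ as its set-point $\lambda_i$ at its own instant in $[t_k,t_{k+1}-T]$. Thus delays are arbitrary, and $T$ is a waiting time before the next sample. Initially all DGs hold a common value $\lambda^{-1}$.

## III. System Steady State and Stability Analysis

### A. Equilibrium Analysis

Let $R=R^{\mathcal G}$ and $Y_b=\beta^\top(R^{\mathcal E})^{-1}\beta+G$. At rest, (1) gives $I=Y_bV+J$ and $V=u-RI$. Hence

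$$x=\xi+Au,\qquad A=W^{-1}Y,\qquad \xi=W^{-1}(\mathbb I+Y_bR)^{-1}J,\tag{5}$$

$$Y=R^{-1}-R^{-1}(R^{-1}+Y_b)^{-1}R^{-1}=R^{-1}(R^{-1}+Y_b)^{-1}Y_b .$$

The vector $\xi$ is the per-unit loading when all converters are held at $V^*$.

The matrix $(R^{-1}+Y_b)^{-1}$ is entrywise nonnegative. Thus the symmetric matrix $Y$ has nonpositive off-diagonal entries, and $Y\mathbf 1\ge0$. Also $0\preceq Y\preceq Y_b$, because $u^\top Yu$ is the minimum over $V$ of $(u-V)^\top R^{-1}(u-V)+V^\top Y_bV$. So $A$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle$.

Put $g=\max_i(A\mathbf 1)_i$. Then $g\le\bar g:=\max_i1/(w_iR_{ii})$, and $g=0$ if $G=0$.

A *droop law* is a relation $u_i=\varphi_i(x_i)$ with $\varphi_i:\mathbb R\to[-\Delta,\Delta]$ continuous and nonincreasing. For fixed $\lambda_i$, the loop (2) at rest is a droop law.

**Lemma 1** *(Cut Inequality and Comparison).*

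(a) Suppose that $\zeta_i\ge m$ on an index set $X$ and $\zeta_i\le m$ outside $X$, where $m\ge0$. Then $\sum_{i\in X}\hat w_i(A\zeta)_i\ge0$.

(b) Under any droop laws, (5) has a unique solution $u(\xi)$. It is continuous in $\xi$, and $\xi\le\xi'$ implies $u(\xi)\ge u(\xi')$ entrywise.

*Proof.* By symmetry of $Y$,

$$\sum_{i\in X}(Y\zeta)_i=\sum_{i\in X}(Y\mathbf 1)_i\zeta_i+\sum_{i\in X,\,j\notin X}|Y_{ij}|(\zeta_i-\zeta_j)\ge0 .$$

This proves (a). In (b), Brouwer's theorem gives existence. Let $u,u'$ be solutions for $\xi\le\xi'$, and let $X=\{i:u_i'>u_i\}$. On $X$ we have $x_i'<x_i$, whereas (a) gives $\sum_X\hat w_i(x_i'-x_i)\ge0$. Hence $X$ is empty. This gives comparison and uniqueness. Continuity follows from uniqueness and compactness. ∎

### B. Lyapunov Stability Analysis

**Assumption 1** *(Local Bounds).* All resistances, inductances, capacitances and ratings lie in a fixed compact subset of $(0,\infty)$. The load conductances and bus degrees have fixed upper bounds.

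Let $z=(I,I^{\mathcal E},V,v)$. For vectors in this subsection, $|\cdot|$ is the Euclidean norm divided by $\sqrt n$.

**Theorem 1** *(Scalable Global Stability).* Under Assumption 1 there are $T^*$, $C$ and $\rho<1$, depending only on its bounds and on $\Delta,\theta,\tau,\ell$, with the following property. The system (1), (2), (4) has a unique equilibrium $(z^*,\lambda^*)$. If $T\ge T^*$, every solution satisfies, for $t\in[t_k,t_{k+1}]$,

$$|z(t)-z^*|+\max_i|\lambda_i(t)-\lambda^*|\le C\rho^k\big(|z(t_0)-z^*|+|\lambda^{-1}-\lambda^*|\big).$$

In particular, the equilibrium is globally exponentially stable if the intervals $t_{k+1}-t_k$ are bounded.

*Proof.* *Boundary layer.* By Lemma 1, each common set-point $\mu$ gives a unique equilibrium $\bar z(\mu)$ of (1), (2). Denote deviations from it by tildes, and put $\Omega_i(s)=\Delta\omega(\bar v_i+s)-\Delta\omega(\bar v_i)$. Then

$$0\le\int_0^{\tilde v_i}\Omega_i(s)\,ds\le\tilde u_i\tilde v_i\le\Delta\ell\,\tilde v_i^2,\qquad \tilde u_i^2\le\Delta\ell\,\tilde u_i\tilde v_i .\tag{6}$$

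Let $\mathcal H=\frac12(\tilde I^\top L^{\mathcal G}\tilde I+\tilde I^{\mathcal E\top}L^{\mathcal E}\tilde I^{\mathcal E}+\tilde V^\top C^{\mathcal N}\tilde V)$, and define

$$U=\mathcal H+\theta\tau\sum_iw_i\int_0^{\tilde v_i}\Omega_i(s)\,ds+\epsilon\,\tilde V^\top L^{\mathcal G}\tilde I .$$

The derivative of the first two terms is

$$-\tilde I^\top R\tilde I-\tilde I^{\mathcal E\top}R^{\mathcal E}\tilde I^{\mathcal E}-\tilde V^\top G\tilde V-\theta\sum_iw_i\tilde u_i\tilde v_i+\sum_iw_i\tilde u_i(\lambda_i-\mu).$$

The degree bound controls the norm of $\beta$, so Young's inequality gives

$$\frac1n\frac{d}{dt}\big(\tilde V^\top L^{\mathcal G}\tilde I\big)\le-\frac12|\tilde V|^2+C\big(|\tilde u|^2+|\tilde I|^2+|\tilde I^{\mathcal E}|^2\big).$$

By (6), we can choose $\epsilon$, depending only on the stated data, such that

$$\mathcal H/2\le U\le Cn|\tilde z|^2,\qquad \dot U\le-cU+Cn\max_i|\lambda_i-\mu|^2 .$$

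This bounds the electrical states. The state $\tilde v$ is a stable linear filter of $\tilde I$ and $\lambda-\mu\mathbf 1$. Therefore, for $t\ge s$,

$$|z(t)-\bar z(\mu)|\le Ce^{-c(t-s)}|z(s)-\bar z(\mu)|+C\sup_{[s,t]}\max_i|\lambda_i-\mu| .\tag{7}$$

Applying (7) to the constant solution $\bar z(\mu')$ gives $|\bar z(\mu')-\bar z(\mu)|\le C|\mu'-\mu|$.

*Reduced system.* Let $h(\mu)$ be the value of $x_{\rm av}$ at $\bar z(\mu)$. For $\mu>\mu'$, the two equilibria satisfy

$$\theta(v'-v)=(\mu'-\mu)\mathbf 1-A(u'-u).$$

Take the weighted sum over $X=\{i:v_i'>v_i\}$. Lemma 1(a) with $m=0$ shows that $X$ is empty. Thus $v\ge v'$ and $u\ge u'$. It follows that

$$0\le h(\mu)-h(\mu')=\langle A\mathbf 1,u-u'\rangle\le\frac{\bar g\Delta\ell}{\theta}\big(\mu-\mu'-h(\mu)+h(\mu')\big).$$

So $h$ is a contraction with factor $q=\bar g\Delta\ell/(\theta+\bar g\Delta\ell)$. Its fixed point is $\lambda^*$, and $z^*=\bar z(\lambda^*)$.

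*Interconnection.* Let $\alpha_k=|\lambda^{k-1}-\lambda^*|$ and $b_k=|z(t_k)-\bar z(\lambda^{k-1})|$. By (4),

$$\alpha_{k+1}\le q\alpha_k+C_1b_k .$$

By (7), the total error on $[t_k,t_{k+1}]$ is then at most $C(\alpha_k+b_k)$. During the last $T$ time units all set-points equal $\lambda^k$, so

$$b_{k+1}\le C_2e^{-cT}(\alpha_k+b_k).$$

Choose $T^*$ such that $4C_1C_2e^{-cT^*}\le\min\{(1-q)/2,\,C_1\}$. Then $\alpha_k+4C_1b_k$ contracts in each round by the factor $\rho=(1+q)/2$. ∎

## IV. Current-Sharing Guarantees on Arbitrary Networks

This section concerns steady states and does not use Assumption 1. The set-point vector $\lambda$ is arbitrary. At rest, the inner loop satisfies

$$y:=\lambda-x=\lambda-\xi-Au,\qquad u_i=\Delta\,\omega(y_i/\theta).$$

We compare it with an arbitrary voltage vector $u^\circ$, which may be chosen with full knowledge of the network and the loads. Its error is $y^\circ=\lambda-\xi-Au^\circ$.

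### A. A Level Inequality

Each segment of the droop curve occupies a range of voltages. The next lemma shows that the segment redistributes error as effectively as a centralized controller with half that range.

**Lemma 2** *(Level Inequality).* Let $0\le t<t'$, and put

$$\delta=\tfrac\Delta2\big(\omega(t'/\theta)-\omega(t/\theta)\big),\qquad B=\{i:|u_i^\circ|\ge\delta\}.$$

Then

$$\sum_i\hat w_i(|y_i|-t')_+\le\sum_i\hat w_i(|y_i^\circ|-t)_++2\sum_{i\in B}\hat w_i(|y_i|+t).\tag{8}$$

*Proof.* Put $m=\Delta\omega(t/\theta)+\delta\ge0$ and $X=\{i:u_i-u_i^\circ>m\}$. Since $y^\circ-y=A(u-u^\circ)$, Lemma 1(a) gives

$$\sum_{i\in X}\hat w_i(y_i-t)\le\sum_{i\in X}\hat w_i(y_i^\circ-t)\le\sum_i\hat w_i(y_i^\circ-t)_+ .$$

Consider $i\notin B$. If $i\in X$, then $u_i>m-\delta=\Delta\omega(t/\theta)$, so $y_i>t$. If $i\notin X$, then $u_i<m+\delta=\Delta\omega(t'/\theta)$, so $y_i<t'$. In both cases,

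$$(y_i-t')_+\le 1_X(i)\,(y_i-t)+1_B(i)\,|y_i-t| .$$

This also holds for $i\in B$, where the right side is at least $(y_i-t)_+$. Sum with the weights $\hat w_i$. Since $\omega$ is odd, the same argument applies with the signs of $u,u^\circ,y,y^\circ$ reversed. Adding the two bounds gives (8). ∎

### B. A Prescribed Sharing Tolerance

**Theorem 2** *(Doubling the Band).*

(a) Let $\varepsilon>0$ and $\omega(v)=\mathrm{sign}(v)\min\{1,(|v|-1)_+/\varepsilon\}$. For every network, load and set-point, and every $u^\circ$ with $|u_i^\circ|\le\Delta/2$ for all $i$,

$$\sum_i\hat w_i\big(|y_i|-(1+\varepsilon)\theta\big)_+\le\sum_i\hat w_i\big(|y_i^\circ|-\theta\big)_+ .$$

In particular, if $u^\circ$ keeps all errors within $\theta$, the inner loop keeps them within $(1+\varepsilon)\theta$.

(b) Let $\delta>\Delta/2$, $\theta>0$, $\lambda\in\mathbb R$ and $N\ge2$. Give $2N$ equally rated DGs arbitrary droop laws. There are a radial network, constant-current loads and a vector $u^\circ$ with

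$$|u_i^\circ|\le\delta,\qquad |x_i^\circ-\lambda|=\theta\quad\text{for all }i,\qquad x^\circ_{\rm av}=\lambda,$$

such that the droop laws give $|x_i-\lambda|\ge(N-1)\theta$ for some $i$. Here $x^\circ=\xi+Au^\circ$.

*Proof.* (a) Apply Lemma 2 to $su^\circ$, where $0<s<1$, with $t=\theta$ and $t'=(1+\varepsilon)\theta$. The set $B$ is empty. Let $s\uparrow1$.

(b) Take $w_i=1$. After relabeling and, if necessary, reversing the signs of $u$ and $x-\lambda\mathbf 1$, we have $\varphi_i(\lambda)\ge0$ for $i\le N$.

Put $m=\delta-\Delta/2$. Join each of the buses $2,\dots,N$ to bus $1$ by a line of conductance $\theta/m$. Arrange the other buses in a path, attached to bus $1$ by one weak line. Let $G=0$ and $R=r\mathbb I$ with $r=m/(2N\theta)$.

Set $u_1^\circ=\delta$ and $u_i^\circ=-\delta$ for $i>1$. Set $x_i^\circ=\lambda-\theta$ for $i\le N$ and $x_i^\circ=\lambda+\theta$ otherwise. Equation (5) then determines the loads.

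Suppose that $|x_i-\lambda|<(N-1)\theta$ for all $i$. Then $r|x_i-x_i^\circ|\le m/2$. The difference of the two bus-voltage vectors is $\zeta=u-u^\circ-r(x-x^\circ)$, and $x-x^\circ=Y_b\zeta$. In particular, $\zeta_1\le\Delta-\delta+m/2$.

If a leaf $i\in\{2,\dots,N\}$ had $x_i<\lambda$, then $u_i\ge0$ and $\zeta_i\ge\delta-m/2$. This would give $x_i-x_i^\circ=(\theta/m)(\zeta_i-\zeta_1)\ge\theta$, that is, $x_i\ge\lambda$. Hence $x_i-x_i^\circ\ge\theta$ at every such leaf.

Since $|\zeta_i|\le\Delta+\delta+m/2$, the weak line can be chosen in advance so that $\sum_{i\le N}(x_i-x_i^\circ)\le\theta$. Then $x_1-\lambda\le-(N-1)\theta$, a contradiction. ∎

### C. All Error Levels at Once

Now let $\xi$ and $\lambda$ have any joint distribution, with $\|\lambda-\xi\|_p<\infty$. Deterministic loads are included. The centralized optimum in a band of half-width $\delta$ is

$$\mathrm{OPT}_p(\delta)=\inf\big\{\|y^\circ\|_p:\ |u_i^\circ|\le\delta\text{ for all }i\big\},\tag{9}$$

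where $u^\circ$ ranges over random vectors.

**Theorem 3** *(Comparison with the Centralized Optimum).* Let $\omega=\omega_{\log}$, $p>2$ and $\gamma>0$, and define

$$\Theta=\sup_{0<\delta\le\Delta}(\delta/\Delta)^\gamma\,\mathrm{OPT}_p(\delta).$$

On every network,

$$\|\lambda-x\|_2\le C\,\theta\,\big(1+(\Theta/\theta)^{p/2}\big),\tag{10}$$

where $C$ depends only on $p$ and $\gamma$. If $p>2+2\gamma$, this remains true when the constraint in (9) is relaxed to $\|u^\circ\|_p\le\delta$.

*Proof.* Since $u$ is bounded, $\|y\|_2<\infty$. Let

$$\psi(t)=\mathbb E\sum_i\hat w_i(|y_i|-t)_+,\qquad s_k=\theta(e^k-1).$$

Then $\omega_{\log}(s_k/\theta)=k/(k+1)$. So the levels $s_k<s_{k+1}$ correspond in Lemma 2 to

$$\delta_k=\frac{\Delta}{2(k+1)(k+2)} .$$

Take expectations in (8). Use $(|s|-t)_+\le|s|^pt^{1-p}$ and the Cauchy–Schwarz inequality. For $k\ge1$ and any $u^\circ$,

$$\psi(s_{k+1})\le\|y^\circ\|_p^p\,s_k^{1-p}+2\sqrt b\,\|y\|_2+2bs_k,\qquad b=\mathbb E\sum_{i\in B}\hat w_i .\tag{11}$$

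Since $\psi$ is nonincreasing and $\psi(0)\le\|y\|_2$,

$$\|y\|_2^2=2\int_0^\infty\psi(t)\,dt\le2s_2\|y\|_2+2\theta\sum_{k\ge1}e^{k+2}\psi(s_{k+1}).\tag{12}$$

We use a different $u^\circ$ at each level.

In the hard-constrained case, take the infimum in (11) over $|u_i^\circ|\le\delta_k/2$. Then $b=0$. Since $s_k\ge\theta e^k/2$,

$$\theta e^k\psi(s_{k+1})\le C\Theta^p\theta^{2-p}k^{2\gamma p}e^{(2-p)k}.$$

In the relaxed case, fix $\kappa\in(2,(p-2)/\gamma)$ and take the infimum over $\|u^\circ\|_p\le\delta_ke^{-\kappa k/p}$. Markov's inequality gives $b\le e^{-\kappa k}$, so

$$\theta e^k\psi(s_{k+1})\le C\Theta^p\theta^{2-p}k^{2\gamma p}e^{(2-p+\gamma\kappa)k}+2\theta\|y\|_2e^{(1-\kappa/2)k}+2\theta^2e^{(2-\kappa)k}.$$

All these terms are summable in $k$. In either case, (12) yields

$$\|y\|_2^2\le C\big(\theta\|y\|_2+\theta^2+\Theta^p\theta^{2-p}\big),$$

which implies (10). ∎

**Remark 1** *(Reading the Bound).* The choice $\theta=\Theta$, when $\Theta>0$, gives an error of at most $C\Theta$. If $\mathrm{OPT}_p(\delta)\le K(\Delta/\delta)^\gamma\,\mathrm{OPT}_p(\Delta)$ for all $\delta\le\Delta$, this is at most $CK\,\mathrm{OPT}_p(\Delta)$. The narrower bands cannot be dropped from (10). Indeed, Theorem 2(b) with $\delta=\Delta$ gives $\mathrm{OPT}_p(\Delta)\le\theta$, while $\|y\|_2\ge(N-1)\theta/\sqrt{2N}$.

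**Remark 2** *(Shape of the Saturation).* The proof needs voltage range in reserve at every error level. The function (3) leaves a range of order $\Delta/k^2$ for errors of order $\theta e^k$. With $\tanh$ this range is doubly exponentially small in $k$, and the argument does not apply.

## V. Scaling Laws for Large Microgrids

Fix $d\in(0,4)$, $K\ge1$, a per-unit conductance scale $a>0$, and a size parameter $H\ge1$. Let $P_t=e^{-tA/a}$.

**Assumption 2** *(Spectral Dimension).* The ratings satisfy $w_i/w_j\le K$, the eigenvalues of $A$ are at most $Ka$, and $g\le a/H$. For $1\le t\le H$,

$$\max_i(P_t)_{ii}\le Kt^{-d/2},\qquad \tfrac1n\operatorname{tr}P_t\ge K^{-1}t^{-d/2}.$$

**Assumption 3** *(Random Loads).* We have $\xi=\mu\mathbf 1+\eta$, where $\mu\in\mathbb R$ and $\eta$ is centered Gaussian. Its covariance satisfies $K^{-1}\sigma^2\mathbb I\preceq\Sigma\preceq\sigma^2\mathbb I$ and does not depend on $\mu$.

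Section VI-A verifies these assumptions for lattices. Put

$$D=\frac{a\Delta}{\sigma},\qquad\gamma=\frac d{4-d}.$$

For comparison, we also consider the *ideal anti-windup integrator* with the exact mean demand as its set-point. Its voltages are contained, and at rest

$$x_i=\mu\ \text{ if }|u_i|<\Delta,\qquad x_i\le\mu\ \text{ if }u_i=\Delta,\qquad x_i\ge\mu\ \text{ if }u_i=-\Delta.\tag{13}$$

This idealizes the inner loop of [1], [2], whose leakage is meant to act only at the voltage limits.

**Theorem 4** *(Optimal Sharing and the Value of Communication).* There are $c,C,C_0>0$, depending only on $d$ and $K$, such that the following statements hold under Assumptions 2 and 3 whenever $D\ge C_0$ and $H\ge C_0D^{4/(4-d)}$.

(a) *Any controller.* Every contained random vector $u$ gives $\mathcal S\ge c\sigma D^{-\gamma}$.

(b) *Slow communication.* With $\omega=\omega_{\log}$ and $\theta=\sigma D^{-\gamma}$, the equilibrium of Theorem 1 has

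$$\mathcal S\le C\sigma D^{-\gamma}.$$

The same bound holds if the common set-point is frozen at $\mu$. It also holds if the set-point is frozen at the value of $x_{\rm av}$ recorded in a contained steady state for another draw of the loads from the same distribution.

(c) *No communication.* Let $\mu$ be known only to lie in an interval of length $\sigma$. For any droop laws chosen without knowledge of $\mu$ or of the load realization, some $\mu$ in the interval gives $\mathcal S\ge c\sigma D^{-d/4}$. A saturated linear droop gives $\mathcal S\le C\sigma D^{-d/4}$ throughout the interval.

(d) *No leakage.* The steady state (13) has $\mathcal S\ge c\sigma D^{-\gamma/2}(\ln D)^{-1/4}$.

*Proof.* Rescale currents and voltages so that $a=\sigma=1$ and $\Delta=D$. The constant $C_0$ is chosen last.

*Preliminary estimates.* The matrix $P_t$ is self-adjoint and entrywise nonnegative, with $P_t\mathbf 1\le\mathbf 1$. It therefore contracts every norm $\|\cdot\|_p$. Its diagonal entries are nonincreasing in $t$, and

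$$K^{-1}(P_{2t})_{ii}\le\sum_j(P_t)_{ij}^2\le K(P_{2t})_{ii}.$$

Each $(P_t\eta)_i$ is thus Gaussian with standard deviation at most $C\min\{t,H\}^{-d/4}$. Consequently,

$$\|P_t\eta\|_p\le C_pt^{-d/4}\quad(0<t\le H),\qquad \|P_t\eta\|_1\ge c_1t^{-d/4}\quad(1\le t\le H/2).\tag{14}$$

For the second bound, the trace assumption gives $\|P_t\eta\|_2\ge ct^{-d/4}$, and Hölder's inequality gives $\|\cdot\|_1\ge\|\cdot\|_2^3/\|\cdot\|_4^2$.

The smallest eigenvalue of $A$ is at most $\langle\mathbf 1,A\mathbf 1\rangle\le1/H$. Thus $e^{-1}\le\operatorname{tr}P_H\le nKH^{-d/2}$. It follows that $\operatorname{Var}\eta_{\rm av}\le K/n\le CH^{-d/2}$. Fix $p=3+2\gamma$. For every contained $u$,

$$\|x_{\rm av}-\mu\|_p\le CH^{-d/4}+D/H\le\epsilon D^{-\gamma},\tag{15}$$

where $\epsilon\le1$ can be made arbitrarily small by increasing $C_0$. It therefore suffices to prove the three lower bounds for $\|x-\mu\mathbf 1\|_2$.

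*Proof of (a).* We have $P_t(x-\mu\mathbf 1)=P_t\eta+AP_tu$, and the eigenvalues of $AP_t$ lie in $[0,1/t]$. Choose $t$ so that $t^{1-d/4}=2D/c_1$. Then (14) gives

$$\|x-\mu\mathbf 1\|_2\ge\|x-\mu\mathbf 1\|_1\ge c_1t^{-d/4}-D/t\ge cD^{-\gamma}.\tag{16}$$

*Proof of (b).* In all three cases the scalar set-point satisfies $\|\lambda-\mu\|_p\le D^{-\gamma}$, by (15). For $0<t\le H$, take

$$u^\circ=-\int_0^tP_s\eta\,ds,\qquad\text{so that}\qquad y^\circ=(\lambda-\mu)\mathbf 1-P_t\eta .$$

Since $d<4$, (14) gives $\|u^\circ\|_p\le C_3t^{1-d/4}$ with some $C_3\ge1$. Given $\delta\le D$, choose $t=(\delta/C_3)^{4/(4-d)}\le H$. Then

$$\|u^\circ\|_p\le\delta,\qquad \|y^\circ\|_p\le C\delta^{-\gamma}.$$

So $\Theta\le CD^{-\gamma}$ for the relaxed benchmark. Since $p>2+2\gamma$, Theorem 3 gives $\mathcal S\le\|x-\lambda\mathbf 1\|_2\le CD^{-\gamma}$.

*Proof of (c), lower bound.* The function $F(m)=\mathbb E\,u(m+\eta)$, $m\in\mathbb R^n$, is smooth, being a Gaussian convolution of a bounded function. Let $-M$ be its Jacobian at $\mu\mathbf 1$. By Lemma 1(b), $M$ is entrywise nonnegative.

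The function $\mu\mapsto\langle\mathbf 1,F(\mu\mathbf 1)\rangle$ takes values in $[-D,D]$ and has derivative $-\langle\mathbf 1,M\mathbf 1\rangle$. The interval has length one, so it contains a $\mu$ for which

$$\sum_{i,j}M_{ij}\le2KnD .$$

Fix this $\mu$. Differentiating the Gaussian density gives $\mathbb E[u\eta^\top]=-M\Sigma$. The orthogonal projection of $x-\mu\mathbf 1$ onto linear functions of $\eta$ is therefore $(\mathbb I-AM)\eta$. With $\|\cdot\|_F$ the Frobenius norm,

$$\|x-\mu\mathbf 1\|_2^2\ge\frac{\|\mathbb I-AM\|_F^2}{K^2n}.\tag{17}$$

As self-adjoint operators, $0\preceq AP_t\preceq t^{-1}P_{t/2}$. Conjugation by $W^{1/2}$ makes them symmetric. The entries of a positive semidefinite matrix are bounded by its largest diagonal entry. Hence $|(AP_t)_{ij}|\le Ct^{-1-d/2}$ for $2\le t\le H$, and

$$\|P_t\|_F\,\|\mathbb I-AM\|_F\ge\operatorname{tr}\big(P_t(\mathbb I-AM)\big)\ge nt^{-d/2}\big(K^{-1}-C_4D/t\big).$$

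Take $t=2KC_4D$ and use $\|P_t\|_F^2\le Cnt^{-d/2}$. Then (17) gives $\|x-\mu\mathbf 1\|_2^2\ge cD^{-d/2}$.

*Proof of (c), upper bound.* Let $\lambda$ be the midpoint of the interval. Take $u=D\,\mathrm{sat}(y)$, where $y=\lambda\mathbf 1-x$ and $\mathrm{sat}$ clips each entry to $[-1,1]$. Without clipping, the error would be

$$\hat y=Q\big((\lambda-\mu)\mathbf 1-\eta\big),\qquad Q=(\mathbb I+DA)^{-1}=\int_0^\infty e^{-s}P_{Ds}\,ds .$$

Each $(Q\eta)_i$ has standard deviation at most $CD^{-d/4}$. The entries of $\mathbf 1-Q\mathbf 1=DQA\mathbf 1$ lie in $[0,D/H]$. Thus

$$\|\hat y-(\lambda-\mu)\mathbf 1\|_2\le CD^{-d/4}.$$

Since $|\mathbb E\hat y_i|\le1/2$, the vector $r=\hat y-\mathrm{sat}(\hat y)$ satisfies $\|r\|_2\le C\exp(-cD^{d/2})$. With $\zeta=\mathrm{sat}(y)-\mathrm{sat}(\hat y)$, we have

$$y-\hat y+DA\zeta=DAr .$$

Take the inner product with $\zeta$ and use $\langle y-\hat y,\zeta\rangle\ge\langle\zeta,\zeta\rangle$. This gives $\|\zeta\|_2\le KD\|r\|_2$, and then $\|y-\hat y\|_2\le CD^2\|r\|_2$. Hence $\mathcal S\le\|x-\mu\mathbf 1\|_2\le CD^{-d/4}$.

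*Proof of (d).* Conditions (13) say that $u$ minimizes $\frac12\langle u,Au\rangle+\langle\eta,u\rangle$ on $[-D,D]^n$. Minimizers exist and all have the same $Au$. So $y=\mu\mathbf 1-x$ is a well-defined continuous function of $\eta$.

Fix $i$ and all $\eta_j$ with $j\ne i$. Suppose $y_i(s)>0$ at $\eta_i=s$. The same $u$ then solves (13) for every $\eta_i\le s+y_i(s)$, and only $y_i$ changes. It follows that $(y_i)_+=(m_i-\eta_i)_+$ for a threshold $m_i$ that depends only on the other coordinates. In the same way, $(-y_i)_+=(\eta_i-m_i')_+$.

For a Gaussian variable $Z$ with standard deviation $s$, and any $L\ge1$,

$$\mathbb EZ_+^2\ge\frac{s}{3L}\big(\mathbb EZ_+-se^{-L^2/2}\big).\tag{18}$$

Indeed, if $\mathbb EZ<-Ls$, the right side is negative. Otherwise, use $\mathbb EZ_+^2\ge\mathbb EZ_+\cdot\mathbb E[Z\mid Z>0]$. The conditional mean increases with $\mathbb EZ$. At $\mathbb EZ=-Ls$ it is at least $s/(L+2/L)\ge s/(3L)$, by the standard Mills-ratio bound.

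Given the other coordinates, $\eta_i$ is Gaussian with variance in $[1/K,1]$. Apply (18) conditionally to both parts of $y_i$, and average:

$$\|y\|_2^2\ge\frac cL\big(\|y\|_1-2e^{-L^2/2}\big).$$

By (16), $\|y\|_1\ge cD^{-\gamma}$. The choice $L^2=4\gamma\ln D$ completes the proof. ∎

**Remark 3** *(The Role of Leakage).* In [1], [4], leakage is a concession made for stability. Under the assumptions of Theorem 4, inner-loop leakage together with (3) improves the error from at least about $D^{-\gamma/2}$ to the optimal order $D^{-\gamma}$. The law (13) shares exactly among the unsaturated DGs, so the saturated ones carry the whole imbalance. For $d<2$ we have $\gamma/2<d/4$. In that case (13) is asymptotically worse than droop without communication.

## VI. Case Studies

### A. Case Study 1: Lattice Microgrids

Consider a periodic lattice of dimension $d\in\{1,2,3\}$ and side $N\ge3$. Let the ratings be $w$, the line resistances $r$, and the output resistances $r_g$. Let $G=0$, and let the loads $J_i$ be independent Gaussian variables with mean $\mu w$ and standard deviation $\sigma w$.

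With $a=1/(wr)$, the eigenvalues of $A/a$ are

$$\frac{\nu}{1+\nu r_g/r},\qquad \nu=\sum_{l=1}^d4\sin^2\frac{\pi k_l}{N},\quad k\in\{0,\dots,N-1\}^d .$$

The diagonal of $P_t$ is constant. Summing over $k$ shows that it has order $t^{-d/2}$ for $1\le t\le N^2$. The vector $\xi$ has mean $\mu\mathbf 1$, and its covariance has eigenvalues $\sigma^2(1+\nu r_g/r)^{-2}$.

Assumptions 2 and 3 therefore hold with $H=N^2$ and with $K$ depending only on $d$ and $r_g/r$. Here $D=\Delta/(r\sigma w)$. For large $D$, Theorem 4 applies once $N\ge CD^{2/(4-d)}$.

### B. Case Study 2: Planar Networks

No planar layout of bounded degree, radial or meshed, improves on the order attained by the square lattice.

**Proposition 1.** Let the network be planar, with degrees at most $K$ and $G=0$. Suppose that $w_i/w_j\le K$ and that every line conductance is at most $a\min_iw_i$. Let $\xi$ be any square-integrable random vector with covariance at least $K^{-1}\sigma^2\mathbb I$. If $D\ge1$ and $n\ge CD^2$, every contained $u$ gives $\mathcal S\ge c\sigma/D$. The constants depend only on $K$.

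*Proof.* By [15], the $k$th smallest Laplacian eigenvalue of an $n$-vertex planar graph of degree at most $K$ is at most $C(K)k/n$. Since $Y\preceq Y_b$, the $k$th eigenvalue of $A$ is at most $Cak/n$.

Let $\Pi$ be the orthogonal projection onto eigenvectors $2,\dots,k$ of $A$. Then $\Pi\mathbf 1=0$. The component of $\xi$ along each normalized eigenvector has variance at least $c\sigma^2/n$. Hence

$$\mathcal S\ge\|\Pi\xi\|_2-\|\Pi Au\|_2\ge\sigma\Big(c\sqrt{(k-1)/n}-CDk/n\Big).$$

Take $k=\lfloor c'n/D^2\rfloor\ge2$ with $c'$ sufficiently small. ∎

### C. Case Study 3: An Explicit Constant for Ring Feeders

The constants in Theorem 4 are not optimized. On a ring, a direct calculation gives a small one.

**Proposition 2.** In Case Study 1, let $d=1$. Use $\omega(v)=\frac2\pi\arctan v$, $\theta=\sigma(2\pi/D)^{1/3}$ and the frozen set-point $\mu$. As $n\to\infty$ and then $D\to\infty$, with $r_g/r$ fixed, the sharing error is at most $3.1$ times the centralized optimum in the same band.

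*Proof.* Normalize $w=r=\sigma=1$. All $o(1)$ terms refer to the stated order of limits.

For the lower bound, fix $m>0$ and minimize $\mathcal S^2+m^2\|u\|_2^2$ separately in each Fourier mode. For every contained $u$,

$$\mathcal S^2+m^2D^2\ge\frac1n\sum_{\nu\ne0}\frac{m^2}{m^2(1+r_g\nu)^2+\nu^2}.$$

Choose $m^{3/2}=2^{-7/2}D^{-2}$. The right side is $(1+o(1))\sqrt{m/8}$, so

$$\mathcal S^2\ge\big(3\cdot2^{-14/3}+o(1)\big)D^{-2/3}.$$

For the upper bound, put $y=\mu\mathbf 1-x$, $\zeta=u+r_gy$, and $j=J-\mu\mathbf 1$. Then $y+Y_b\zeta=-j$, and the control law takes the form $y_i=f(\zeta_i)$ with $f$ smooth and Lipschitz. Now let $m=\pi\theta/(2D)$ and $m'=m/(1+r_gm)$. Then

$$m'\le f'\le m(1+f^2/\theta^2).$$

Since $f$ is increasing, $\langle y,Y_b\zeta\rangle\ge0$. Gaussian integration by parts gives

$$\|y\|_2^2\le-\mathbb E\langle y,j\rangle=\frac1n\sum_i\mathbb E\Big[f'(\zeta_i)\big((\operatorname{diag}f'(\zeta)+Y_b)^{-1}\big)_{ii}\Big]\le\kappa\Big(1+\frac{\|y\|_2^2}{\theta^2}\Big).$$

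Here

$$\kappa=m\big((m'\mathbb I+Y_b)^{-1}\big)_{11}=(1+o(1))\frac{\sqrt m}{2}=(1+o(1))\frac{\theta^2}{4}.$$

Thus $\mathcal S^2\le(1+o(1))\theta^2/3$. The ratio of the two bounds tends to $(2\pi)^{2/3}2^{14/3}/9<3.1^2$. ∎

## VII. Conclusion and Further Work

For the large networks and random loads of Section V, voltage containment imposes a sharing error of order $\sigma D^{-d/(4-d)}$ on every controller. A leaky local integrator with a logarithmic saturation attains this order from one slowly updated scalar, given a leakage tuned to the network and load statistics. The same controller has a global stability certificate whose constants do not grow with the network, although the duration of a communication round may. The comparison theorems behind the result hold for every network of the form (1), without Gaussian or dimensional assumptions.

The sharing results concern steady states, and containment refers to converter voltages, as in [1]. The scaling laws require small load conductances, since strongly voltage-dependent loads absorb part of the imbalance. Transient sharing errors, constant-power loads and the best constant in Theorem 4 remain open.
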